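# Pricing Bridges and Cutting Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the river tariff pricing problem, an operator sets tariffs on some arcs of a network so as to maximize revenue, and each client takes a cheapest path, which contains at most one of these arcs. The problem is known to be APX-hard even if no client has access to more than two tariff arcs and all fixed costs lie in {0, 1, 2}. We give a simpler proof. Each edge of a MAX-CUT instance becomes four clients, who at tariffs 1 and 2 pay a total of 5 if the edge is cut and 4 if it is not. Unlike the earlier proofs, the argument needs no bound on degrees or variable occurrences, and no step that repairs a given pricing. We also shorten the known inapproximability proof for the variant in which all clients must be served.

## 1. INTRODUCTION

An operator owns several bridges over a river and charges a tariff on each. Once the tariffs are known, every client either crosses by her cheapest bridge or takes an alternative route that earns the operator nothing. Bouhtou et al. [3] studied this Stackelberg game as a model of telecommunication markets. Their main hardness theorem says that maximizing revenue is APX-hard, even on very restricted instances. This note gives a simpler proof of that theorem, with all of its restrictions.

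### 1.1. Model

An instance of the *river tariff pricing* problem (RTP) has $m$ pairwise disjoint tariff arcs and $n$ clients. Client $k$ sends $d_k$ units from her own source $s_k$ to her own target $t_k$, and has access to a set $A_k$ of tariff arcs. For each $a\in A_k$, an arc of fixed cost $c_{ka}$ leads from $s_k$ to the tail of $a$, and an arc of cost 0 leads from the head of $a$ to $t_k$. There is also a direct arc $(s_k,t_k)$, whose fixed cost $u_k$ we call the client's *limit*. The network has no other arcs.

The operator chooses a real tariff $\tau_a$ for every tariff arc $a$. Each client then takes a cheapest path, breaking ties in favor of the operator. We write $\Pi(\tau)$ for the resulting revenue and $\Pi^*$ for its maximum.

All instances constructed below have $d_k=1$ and $c_{ka}=0$. A client is then described by $A_k$ and $u_k$ alone. She pays $\min_{a\in A_k}\tau_a$ if this is at most $u_k$, and she pays nothing otherwise.

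### 1.2. Related Work

Bouhtou et al. [3] reduce from MAX-2-SAT with at most three occurrences of each variable. They build a subnetwork for every variable, and use an exchange argument to show that its two tariffs may be assumed to encode a truth value.

Guruswami et al. [8] independently obtained the same theorem, phrased as unit-demand envy-free pricing, from VERTEX COVER in graphs of bounded degree. Theirs is the simplest earlier proof we know, and the closest to ours. We take from it the encoding of vertices by tariffs 1 and 2, as well as the two types of clients. Section 2.2 compares the two arguments. Stronger lower bounds are known for unrestricted instances, under stronger complexity assumptions [4], but they do not apply to the instances considered here.

MAX-CUT has been used for other pricing problems. Elbassioni et al. [7] use it for clients who buy both of two items, and Chawla et al. [5] use it to prove strong NP-hardness for ordered valuations. The two-arc market that we attach to each edge appears as Example 1 in Cui et al. [6], where it shows that distinct prices can earn more than a uniform price. We are not aware of an earlier use of that market in a hardness proof.

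### 1.3. Our Results

In Section 2, we turn any graph $G=(V,E)$ into a restricted RTP instance whose optimal revenue is $4|E|$ plus the size of a maximum cut. APX-hardness follows at once, with an explicit constant. In Section 3, we treat the all-service variant, for which we give instances whose optimal revenue equals the independence number of a graph.

## 2. RIVER TARIFF PRICING

### 2.1. Complexity

For an undirected graph $G=(V,E)$ and a set $S\subseteq V$, let $\mathrm{cut}(S)$ be the number of edges with exactly one end in $S$. Parallel edges are allowed. MAX-CUT asks for a set that attains $c^*=\max_S \mathrm{cut}(S)$. This problem is APX-hard [2, 10]. Moreover, for every $\delta>0$ it is NP-hard to find a cut of size at least $(16/17+\delta)c^*$ [9]. The latter fact is needed only for the numerical constant below.

**THEOREM 1** (APX-hardness due to [3, 8]): RTP is APX-hard on instances in which all demands are 1, each client has access to at most two tariff arcs, and all fixed costs lie in $\{0,1,2\}$. On these instances, it is NP-hard to find tariffs with revenue at least $(1-\varepsilon)\Pi^*$, for every fixed $\varepsilon<1/153$.

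**PROOF:** Given $G=(V,E)$, create a tariff arc $a_v$ for each vertex $v$, and denote its tariff by $\tau_v$. For each edge $\{v,w\}$, create four clients:

- one with limit 2 and access to $a_v$ only;
- one with limit 2 and access to $a_w$ only;
- two with limit 1 and access to both $a_v$ and $a_w$.

This instance has linear size and satisfies the stated restrictions.

Let $\tau$ be arbitrary real tariffs, and put $S=\{v:\tau_v\le 1\}$. A client with limit 2 pays at most 1 if her vertex is in $S$, and at most 2 otherwise. A client with limit 1 pays at most 1, and pays nothing if neither of her vertices is in $S$. The payments for one edge are therefore bounded as follows.

| Ends of the edge in $S$ | Clients with limit 2 | Clients with limit 1 | Total |
|:---:|:---:|:---:|:---:|
| both | 1 + 1 | 1 + 1 | 4 |
| exactly one | 1 + 2 | 1 + 1 | 5 |
| neither | 2 + 2 | 0 + 0 | 4 |

Summing over the edges gives

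$$\Pi(\tau)\le 4|E|+\mathrm{cut}(S). \tag{1}$$

For any set $S$, charging 1 on $S$ and 2 elsewhere attains every entry of the table. Hence $\Pi^*=4|E|+c^*$.

A uniformly random set cuts half of the edges in expectation, so $|E|\le 2c^*$ and $\Pi^*\le 9c^*$. Thus, if $\Pi(\tau)\ge(1-\varepsilon)\Pi^*$, then (1) yields

$$\mathrm{cut}(S)\;\ge\;(1-\varepsilon)\Pi^*-4|E|\;=\;c^*-\varepsilon\,\Pi^*\;\ge\;(1-9\varepsilon)\,c^*.$$

The reduction therefore preserves approximation, which proves APX-hardness. The second claim follows because $1-9\varepsilon>16/17$ when $\varepsilon<1/153$. □

### 2.2. Discussion

The reduction of Guruswami et al. [8] has one client with limit 2 per vertex and one client with limit 1 per edge. Charging 1 on $S$ and 2 elsewhere then earns

$$2|V|+|E|-|S|-\#\{\text{edges with no end in }S\}.$$

To obtain hardness from this, two further steps are needed. First, $S$ need not be a vertex cover, so the pricing must be repaired by an exchange argument. Second, the term $2|V|+|E|$ can be far larger than a minimum cover. One must therefore restrict the degrees and invoke the additional theorem that VERTEX COVER remains APX-hard under this restriction. The proof in [3] has the same two steps, with bounded occurrence in place of bounded degree.

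Our choice of multiplicities removes both. An edge with two cheap ends earns exactly as much as an edge with two expensive ends, so the revenue counts cut edges. Every vertex set is a feasible solution of MAX-CUT, so there is nothing to repair. Every graph has a cut containing half of its edges, so no degree bound is required.

In the earlier constructions, each tariff arc is also accessible to only a bounded number of clients. This is not part of the theorem, but our reduction gives it too if one starts from cubic graphs, on which MAX-CUT is still APX-hard [1]. Each tariff arc is then accessible to nine clients.

## 3. ALL-SERVICE RIVER TARIFF PRICING

In the *all-service* variant, tariffs are feasible only if every client $k$ has an arc $a\in A_k$ with $c_{ka}+\tau_a\le u_k$. As in [3], we assume $c_{ka}\le u_k$ for all $a\in A_k$, so that zero tariffs are feasible. We use the network of the reduction in [3], with different limits and demands that make the correspondence with independent sets exact. We rely on Zuckerman's theorem [11]: for every $\delta>0$, it is NP-hard to approximate the maximum size of an independent set in a graph $(V,E)$ within a factor $|V|^{1-\delta}$.

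**THEOREM 2** (see [3]): Let $0<\varepsilon<1/2$. Unless P = NP, all-service RTP has no polynomial time approximation algorithm with ratio $O(m^{1-\varepsilon})$ or $O(n^{1/2-\varepsilon})$. This holds even if all demands are 1 and all fixed costs lie in $\{0,1\}$.

**PROOF:** Let $G=(V,E)$ be a simple graph. For each vertex $v$, create a tariff arc $a_v$ and a client with limit 1 and access to $a_v$ only. For each edge $\{v,w\}$, create a client with limit 0 and access to $a_v$ and $a_w$.

Tariffs are feasible exactly when all of them are at most 1 and the set $I=\{v:\tau_v>0\}$ is independent. In that case, only the clients of vertices in $I$ pay a positive amount, so the revenue is at most $|I|$. Conversely, charging 1 on an independent set $I$ and 0 elsewhere is feasible and earns $|I|$.

An approximation for this instance thus yields an independent set with the same ratio. Since $m=|V|$ and $n\le |V|^2$, either of the stated ratios is $O(|V|^{1-\varepsilon})$. Zuckerman's theorem with $\delta=\varepsilon/2$ completes the proof. □
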